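\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Wasserstein-Optimal Inference for Generative Models\\ with Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum maximum mean discrepancy (MMD) estimators converge at a dimension-free rate when their error is measured by MMD itself. Such a bound cannot tell us which kernel to use, or whether the fitted model is accurate in a stronger metric. We answer both questions for the Wasserstein distance. For generators with $q\ge3$ latent variables, the right kernel is the regularised Coulomb kernel of $\RR^q$, whatever the dimension of the data. With $p$ parameters and $m$ observations, the resulting estimator satisfies an oracle inequality with remainder $p^{1/2-1/q}m^{-1/2}$, which is minimax optimal up to logarithms. The data distribution is arbitrary. The generators need only be Lipschitz and put mass $O(r^q)$ on balls of radius $r$, so their images need not be manifolds. In particular, a closed-form loss with no discriminator attains the minimax rate for smooth generators of this kind. We show that the kernel is essentially the only radial one satisfying the oracle inequality, and that its error $\varepsilon^{1/2+1/q}$ under $\varepsilon$-corruption is the best possible for any kernel. In contrast, every fixed continuous characteristic kernel has error of order at least $m^{-1/q}$ on some model with two smooth elements.
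\end{abstract}

\section{Introduction}

Let $\QQ$ be an unknown probability measure on $\RR^d$, observed through independent and identically distributed (IID) points $y_1,\dots,y_m$ with empirical measure $\QQ^m$. A generative model describes $\QQ$ by the pushforwards $\PP_\theta=G_\theta^{\#}\UU$ of a latent distribution $\UU$ on $[0,1]^q$ under maps $G_\theta$, $\theta\in\Theta\subset\RR^p$. When $q<d$ these measures are typically mutually singular, and there is no likelihood to maximise. One alternative \citep{Dziugaite,Li} is to choose a kernel $k$ and minimise the associated \emph{maximum mean discrepancy} (MMD):
\begin{equation}\label{eq:est}
\hat\theta_m\in\operatorname*{argmin}_{\theta\in\Theta}\MMD_k^2(\PP_\theta\|\QQ^m).
\end{equation}

Briol, Barp, Duncan and Girolami \citep{Briol} developed the statistical theory of \eqref{eq:est}; see also \citep{CA}. They showed that for every bounded kernel the excess error, measured in $\MMD_k$, is $O(m^{-1/2})$. They contrasted this with the curse of dimensionality of the Wasserstein distance. They also found, in Gaussian examples, that the kernel governs both efficiency and robustness, and that mixing several lengthscales can help. However, their bound is stated in a metric which changes with the kernel. It therefore cannot rank kernels, and it cannot be compared directly with Wasserstein rates. This leaves a basic question. If the error is measured in the Wasserstein distance $W_1$, can a minimum MMD estimator be optimal, and with which kernel?

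The benchmark is known. For generators of H\"older smoothness $\beta\ge1$ and $q\ge3$, the minimax rate in $W_1$ is $m^{-\beta/(2\beta+q-2)}$ up to logarithms \citep{Chae,SAL}. For $\beta>1$ this improves on the rate $m^{-1/q}$ of the empirical measure. If the target lives on a smoothly embedded manifold, the rate is attained by local polynomial and wavelet methods \citep{Divol,TangYang}, by adversarial networks \citep{SAL,Steph} and by score-based methods \citep{Fu,TianShen}. Without a manifold assumption, the only optimal estimator that we know of uses a separate optimal transport potential for each pair of candidate generators. Its authors point out that this loss cannot be computed in practice \citep[Theorem 4.1]{SAL}.

Less is known for MMD. Vayer and Gribonval \citep{VG} bound Wasserstein distances by a fractional power of MMD. Gerber et al.\ \citep{Gerber} show that a generalised energy distance is nearly optimal in total variation for Sobolev densities, using an interpolation inequality for smooth Lebesgue densities. To our knowledge, no minimum MMD estimator has been shown to attain the rate above for singular targets, even on manifolds.

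We show that the inverse multiquadric kernel
\begin{equation}\label{eq:kernel}
k_l(x,y)=\big(l^2+|x-y|^2\big)^{-(q-2)/2},
\end{equation}
with a small lengthscale $l$, is optimal. Its exponent is that of the Coulomb potential in the \emph{latent} dimension. Kernels of this form were proposed for generative modelling in \citep{Coulomb}, for reasons related to optimisation. The paper is organised as follows.
\begin{enumerate}
\item Section \ref{sec:geometry} shows that, on generative models which do not concentrate their mass, the MMD of $k_l$ lies between $W_1$ and $W_2$ up to logarithms and an error of order $l$. The constants do not depend on $d$.
\item Section \ref{sec:behaviour} contains the main result, a Wasserstein oracle inequality for \eqref{eq:est} which holds for every data distribution and for corrupted samples. Its statistical term is optimal among all estimators, and its corruption term is optimal among all kernels.
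\item Section \ref{sec:selection} shows that the kernel is essentially unique among radial kernels, and that every fixed kernel suffers from the curse of dimensionality. It also shows that no kernel can dispense with the non-concentration condition.
\end{enumerate}

\section{The Geometry Induced by the Coulomb Kernel}\label{sec:geometry}

We first describe the models that we consider, and then compare MMD with the Wasserstein distances on them.

\subsection{Generative Models Without Concentration}

For a signed measure $\nu$, write $\nu f=\int f\,\dd\nu$ and $\|\nu\|_k^2=\iint k\,\dd\nu\,\dd\nu$, so that $\MMD_k(\PP\|\PP')=\|\PP-\PP'\|_k$. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$. Let $\BB$ be the closed unit ball of $\RR^d$, and from now on let $\UU$ be uniform on $[0,1]^q$.

Fix an integer $q\ge3$ and constants $L,A\ge1$. Let $\cG$ be the set of probability measures supported in $G([0,1]^q)$ for some $L$-Lipschitz map $G:[0,1]^q\to\BB$. For $l\ge0$, let $\cG_l$ consist of those $\PP\in\cG$ for which
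\begin{equation}\label{eq:frostman}
\PP(B(x,r))\le Ar^q\qquad\text{for all }x\in\RR^d\text{ and }r\ge l.
\end{equation}
Unless stated otherwise, constants $C,c>0$ and those implicit in $\lesssim$ depend only on $q$, $L$ and $A$. In the lower bounds, $L$ and $A$ are assumed to exceed a constant depending only on $q$.

Condition \eqref{eq:frostman} says that the generator does not collapse latent volume. Suppose that the cube is a union of $N$ Borel sets, on each of which $|G(u)-G(v)|\ge c_0|u-v|$. Then $G^{\#}\UU$ satisfies \eqref{eq:frostman} with $l=0$ and $A=N(2/c_0)^q$. This covers all $C^1$ immersions, and all piecewise affine generators with finitely many pieces of full rank. The support may have boundaries, corners, self-intersections and sheets arbitrarily close to one another. No lower bound on a density is required in $\cG_l$.

\subsection{Comparison with Wasserstein Distances}

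The kernel \eqref{eq:kernel} is a mixture of Gaussian kernels:
\begin{equation}\label{eq:mixture}
k_l(x,y)=\frac1{\Gamma(q/2-1)}\int_0^\infty s^{q/2-2}e^{-sl^2}e^{-s|x-y|^2}\,\dd s .
\end{equation}
Roughly, it gives weight $\rho^{2-q}$ to each dyadic lengthscale $\rho\ge l$. These weights reproduce the geometry of optimal transport.

\begin{theorem}[Comparison Inequalities]\label{thm:comparison}
Let $l\in(0,1/2]$ and $\lambda=\log(1/l)$. For all $\PP,\PP'\in\cG_l$,
\[
W_1(\PP,\PP')\lesssim\lambda^{3/2}\big(\MMD_{k_l}(\PP\|\PP')+l\big),
\qquad
\MMD_{k_l}(\PP\|\PP')\lesssim\lambda^{1/2}\,W_2(\PP,\PP').
\]
\end{theorem}

Appendix \ref{app:proofs} contains the proofs of all results. When $d=q$ and $l=0$, the Coulomb energy is a negative Sobolev norm. In that case the two inequalities hold without logarithms, by work of Chafa\"i, Hardy and Ma\"ida \citep{CHM} and Loeper \citep{Loeper} respectively. Those results rest on the Poisson equation, which is not available for measures on two different $q$-dimensional subsets of $\RR^d$. For the first inequality we instead combine the randomised multiscale bound on $W_1$ of \citep{IT} with the representation of the Laplace kernel by random hyperplanes \citep{OT}. A Gaussian comparison inequality then removes the dependence on $d$.

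\section{Behaviour of the Coulomb MMD Estimator}\label{sec:behaviour}

Since $k_l(x,x)=l^{2-q}$, combining Theorem \ref{thm:comparison} with the bound of \citep{Briol} gives an error of about $l+l^{1-q/2}m^{-1/2}$. This is at best $m^{-1/q}$. The estimator is in fact much more accurate, because at small lengthscales it responds only to the noise along directions available in the model.

\subsection{Generalisation Bounds in Wasserstein Distance}

\begin{assumption}\label{ass:model}
We have $m\ge3$, $l\in[1/m,1/2]$ and $H\ge1$, and:
\begin{enumerate}
\item $\PP_\theta\in\cG_l$ for every $\theta\in\Theta$;
\item there is a set $\Theta_0\subset\Theta$ with at most $e^H$ elements such that every $\PP_\theta$ is within $W_1$-distance $m^{-q}$ of $\PP_{\theta'}$ for some $\theta'\in\Theta_0$.
\end{enumerate}
\end{assumption}

The quantity $H$ counts parameters. If $\Theta\subset[-1,1]^p$ and $\sup_u|G_\theta(u)-G_{\theta'}(u)|\le\Lambda|\theta-\theta'|_\infty$ with $\Lambda\ge1$, then we may take $H\lesssim p\log(\Lambda m)$.

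We allow for corrupted data and inexact optimisation. The observed points $\tilde y_1,\dots,\tilde y_m$, with empirical measure $\tilde\QQ^m$, may depend arbitrarily on the clean sample. We call them \emph{$\varepsilon$-corrupted} if the fraction $\hat\varepsilon$ of indices with $\tilde y_j\neq y_j$ satisfies $\EE\hat\varepsilon^2\le\varepsilon^2$.

\begin{theorem}[Wasserstein Generalisation Bound]\label{thm:main}
Let Assumption \ref{ass:model} hold, let $\QQ$ be any probability measure on $\RR^d$, and let the sample be $\varepsilon$-corrupted. Let $\hat\theta$ be a measurable estimator which minimises $\MMD^2_{k_l}(\PP_\theta\|\tilde\QQ^m)$ over $\Theta$ to within $\gamma^2$. Then
\[
\big(\EE\,W_1^2(\PP_{\hat\theta},\QQ)\big)^{1/2}\lesssim
\log^2(1/l)\left[\inf_{\theta\in\Theta}W_2(\PP_\theta,\QQ)+\frac{(H\wedge m)^{\frac12-\frac1q}}{\sqrt m}+\varepsilon^{\frac12+\frac1q}+l+\gamma\right].
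\]
\end{theorem}

For a model in $\cG_0$ one may simply take $l=1/m$, so that the kernel needs no tuning. Up to logarithms, the statistical error is then $m^{-1/2}$ for a fixed number of parameters. This requires neither identifiability nor a non-degenerate information metric. As $p$ grows the error increases like $p^{1/2-1/q}$, until it reaches the rate $m^{-1/q}$ of the empirical measure at $p=m$.

The theorem also covers a fully simulated loss. Suppose that the generators are $L$-Lipschitz maps into $\BB$ and depend on $\theta$ as above. Choose one point $u_i$ in each cell of a regular grid of mesh at most $l/(L\sqrt q)$, and set $\PP^n_\theta=n^{-1}\sum_i\delta_{G_\theta(u_i)}$, where $n\asymp l^{-q}$. This moves all mass by at most $l$. Hence $W_2(\PP^n_\theta,\PP_\theta)\le l$, and $\PP_\theta^n$ satisfies \eqref{eq:frostman} with constant $2^qA$. Applying Theorem \ref{thm:main} to the model $\{\PP_\theta^n\}$ gives the same bound for the minimiser of the finite sum $\MMD^2_{k_l}(\PP^n_\theta\|\tilde\QQ^m)$.

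\subsection{Minimax Optimality}

For $\beta\ge1$ and $R>0$, let $\mathcal S_\beta$ be the set of measures $G^{\#}\UU\in\cG_0$ with $\|G\|_{C^\beta}\le R$. After rescaling, these classes include the manifold model for which \citep{SAL} construct a tractable discriminator.

\begin{corollary}[Smooth Generators]\label{cor:smooth}
Let $\delta=m^{-\beta/(2\beta+q-2)}$, let the model be a smallest $\delta$-net of $(\mathcal S_\beta,W_2)$, and let $l=1/m$. Then the estimator \eqref{eq:est} with kernel $k_l$ satisfies
\[
\sup_{\QQ\in\mathcal S_\beta}\EE\,W_1(\PP_{\hat\theta_m},\QQ)\le C(\log m)^2\,m^{-\frac{\beta}{2\beta+q-2}},
\]
where $C$ may also depend on $d$, $\beta$ and $R$.
\end{corollary}

The same kernel serves for every $\beta$. The net may be replaced by any parametric family in $\cG_l$ with the same approximation error and the same $H$ up to logarithms. The next result shows that the exponents in Theorem \ref{thm:main} and Corollary \ref{cor:smooth} are sharp. It uses a standard construction \citep{Chae,NWB}, which we include because we need it again below.

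\begin{proposition}[Minimax Lower Bound]\label{prop:lower}
Let $d\ge q$ and $p=K^q\le m$ with $K\in\mathbb N$. There is a model of $2^p$ elements of $\cG_0$ on which every estimator has maximal $W_1$-risk at least $c\,p^{1/2-1/q}m^{-1/2}$. For $K=\lfloor m^{1/(2\beta+q-2)}\rfloor$, and $R$ large enough in terms of $q$ and $\beta$, this model lies in $\mathcal S_\beta$.
\end{proposition}

\subsection{Robustness}

In the Gaussian examples of \citep{Briol}, efficiency is gained at the expense of robustness. One might expect a nearly singular kernel to be very sensitive to outliers. Theorem \ref{thm:main} shows that their effect is at most $\varepsilon^{1/2+1/q}$ up to logarithms, wherever they are placed. No kernel does better.

\begin{theorem}[Optimal Robustness Among Kernels]\label{thm:robust}
Let $d\ge q$ and $\varepsilon\in[1/m,1]$. Let $k$ be any continuous characteristic kernel on $\BB$, possibly depending on $m$ and $\varepsilon$. There are a model of three elements of $\cG_0$, an element $\QQ$ of this model, and an $\varepsilon$-corrupted sample from $\QQ$, such that with probability at least $1/2$ the minimum MMD estimator satisfies
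\[
W_1(\PP_{\hat\theta_m},\QQ)\ge c\,\varepsilon^{\frac12+\frac1q}.
\]
\end{theorem}

For worst-case Wasserstein rates there is therefore no trade-off between kernels: $k_l$ is both the most accurate and the most robust, up to logarithms. The theorem also identifies a limitation of the method, since no kernel has error $O(\varepsilon)$ uniformly over models. The mechanism is related to the classical $\sqrt p$ lower bound on gross-error sensitivity \citep{Hampel}.

\section{The Role of the Kernel: Uniqueness and Lower Bounds}\label{sec:selection}

We now ask whether another kernel, or a weaker assumption, could have been used in Theorem \ref{thm:main}.

\subsection{Radial Kernels}

Let $d\ge q+1$ and let $\Sph$ be the uniform distribution on the unit sphere of $\RR^{q+1}\subset\RR^d$. A radial kernel acts on the spherical harmonics of degree $j$ in $L^2(\Sph)$ as multiplication by a number $\kappa_j\ge0$. For the Coulomb kernel $|x-y|^{2-q}$ one has $\kappa_j\asymp j^{-2}$. A very special case of the oracle inequality already forces this spectrum.

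\begin{theorem}[Uniqueness of the Spectrum]\label{thm:unique}
Let $k$ be a continuous radial kernel, $m\ge3$ and $B\ge1$. Suppose that for $\QQ=\Sph$ and every model of two elements of $\cG_0$, the estimator \eqref{eq:est} satisfies
\[
\EE\,W_1(\PP_{\hat\theta_m},\QQ)\le B\Big(\min_\theta W_2(\PP_\theta,\QQ)+m^{-1/2}\Big).
\]
Then $j^2\kappa_j\le CB^2(\log m)\,i^2\kappa_i$ for all $1\le i,j\le c\sqrt m/(B\log m)$.
\end{theorem}

If $B$ is a power of $\log m$, then $j^2\kappa_j$ must be constant up to logarithms, at all frequencies up to nearly $\sqrt m$. A Gaussian kernel with lengthscale $l$ has $\kappa_j$ proportional to the modified Bessel function $I_{j+(q-1)/2}(l^{-2})$, which is log-concave in $j$. A log-concave sequence cannot follow $j^{-2}$ to within logarithms over such a range. Thus no single lengthscale suffices, even if it is tuned to $m$.

\subsection{Fixed Kernels and Degenerate Generators}

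The preceding argument uses misspecified models. Our last result shows that standard kernels fail even on well-specified models with two smooth elements.

\begin{theorem}[Curse of Dimensionality]\label{thm:curse}
Let $d\ge q+2$ and let $k$ be a continuous characteristic kernel on $\BB$. For every $m\ge m_0$ there is a model $\{\PP_0,\PP_1\}$ with $W_1(\PP_0,\PP_1)\ge c_1m^{-1/q}$ such that, given $m$ IID points from $\PP_0$, the estimator \eqref{eq:est} selects $\PP_1$ with probability at least $1/3$. The derivatives of each order of both generators are bounded in terms of $q$ and that order. The model can be chosen in either of two ways:
\begin{enumerate}
\item[(a)] $\PP_0,\PP_1\in\cG_0$, with $c_1>0$ and $m_0$ depending only on $q$ and $k$;
\item[(b)] $\PP_0,\PP_1\in\cG$, with $c_1>0$ and $m_0$ depending only on $q$.
\end{enumerate}
\end{theorem}

Part (a) applies to Gaussian and Mat\'ern kernels, to fixed mixtures of them, and to the energy distance. On these models their error is $O(m^{-1/2})$ in MMD but at least of order $m^{-1/q}$ in $W_1$. On the same models, $k_{1/m}$ has $W_1$-error $O(m^{-1/2}\log^2m)$.

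In part (b) the kernel may depend on $m$. Hence no choice of kernel makes Theorem \ref{thm:main} true with \eqref{eq:frostman} removed. The exponent $1/q$ is sharp. Take the kernel $\tilde k_J$ of Lemma \ref{lem:laplace} below, with $2^J\asymp m^{1/q}$. On any well-specified model in $\cG$,
\[
\EE\|\PP_{\hat\theta_m}-\QQ\|_{\tilde k_J}^2\le4\,\EE\|\QQ^m-\QQ\|_{\tilde k_J}^2\lesssim2^{J(q-2)}/m\asymp m^{-2/q},
\]
and that lemma gives $W_1$-error $O(m^{-1/q}\log^{3/2}m)$.

\section{Conclusion}

For generative models which do not collapse latent volume, optimal Wasserstein rates require neither a discriminator nor the solution of a transport problem. It is enough to minimise MMD with a mixture of Gaussian kernels whose weights are set by the latent dimension. The resulting kernel is essentially unique among radial kernels, and it is also as robust as any kernel can be.

Several questions remain. We have not optimised the logarithms, and our constants grow exponentially in $q$ and $L$. The simulated loss uses $n\asymp l^{-q}$ points, which can be far more than $m$, and we do not know how many are necessary. Finally, our results concern approximate global minimisers. Since $k_l$ is smooth, the gradient methods of \citep{Briol,Kang} can be run with it, but we make no claim about their convergence.

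\appendix

\section{Proofs of Main Results}\label{app:proofs}

In Sections \ref{app:comparison} and \ref{app:main}, $k=k_l$, $\lambda=\log(1/l)$ and $\varphi(x)=k(x,\cdot)$.

\subsection{Proof of Theorem \ref{thm:comparison}}\label{app:comparison}

For $T\ge1$, write $k=k^0+k^1$, where $k^0$ and $k^1$ are the parts of the integral \eqref{eq:mixture} over $s\le T^2$ and $s>T^2$. Both are positive definite and pointwise non-negative. We start with estimates on their potentials.

\begin{lemma}\label{lem:potential}
For $\PP\in\cG_l$ and $x\in\RR^d$, we have $k^0(x,x)\lesssim T^{q-2}$ and
\[
\int k^1(x,y)\,\PP(\dd y)\lesssim T^{-2},\quad
\int|\nabla_xk^1(x,y)|\,\PP(\dd y)\lesssim T^{-1},\quad
\int\|\nabla_x^2k(x,y)\|_{\mathrm{op}}\,\PP(\dd y)\lesssim\lambda .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\int_0^{T^2}s^{q/2-2}\dd s\lesssim T^{q-2}$. Since $\PP(B(x,r))\le A(l+r)^q$ for all $r\ge0$,
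\begin{equation}\label{eq:gaussmass}
\int e^{-s|x-y|^2/2}\,\PP(\dd y)=\int_0^\infty e^{-v}\,\PP\big(B(x,\sqrt{2v/s})\big)\,\dd v\lesssim\min\{1,(l+s^{-1/2})^q\}.
\end{equation}
After multiplication by $e^{-sl^2}$, this is $\lesssim e^{-sl^2/2}\min\{1,s^{-q/2}\}$. For $i=0,1,2$, the $i$th derivative of $z\mapsto e^{-s|z|^2}$ has operator norm $\lesssim s^{i/2}e^{-s|z|^2/2}$. The three integrals are therefore bounded by multiples of
\[
\int_{T^2}^\infty s^{-2}\,\dd s,\qquad\int_{T^2}^\infty s^{-3/2}\,\dd s,\qquad1+\int_1^\infty s^{-1}e^{-sl^2/2}\,\dd s .\qedhere
\]
\end{proof}

The next lemma controls misspecification. It places no structural condition on $\QQ$.

\begin{lemma}\label{lem:bias}
Let $\PP,\PP_*\in\cG_l$, $f=\int k(\cdot,y)(\PP-\PP_*)(\dd y)$ and $D=\|\PP-\PP_*\|_k$. For any $\QQ$ with $w=W_2(\PP_*,\QQ)<\infty$,
\[
|(\QQ-\PP_*)f|\lesssim\lambda^{1/2}Dw+\lambda w^2 .
\]
\end{lemma}

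\begin{proof}
Let $(X,X+V)$ be an optimal coupling of $\PP_*$ and $\QQ$. By Lemma \ref{lem:potential}, $\|\nabla^2f\|_{\mathrm{op}}\lesssim\lambda$ on $\RR^d$. Hence
\[
(\QQ-\PP_*)f=\EE\langle\nabla f(X),V\rangle+O(\lambda w^2).
\]
The feature map $\varphi$ is differentiable \citep[Lemma 4.34]{SC}, with bounded derivative. The first term therefore equals $\langle f,g\rangle_{\mathcal H_k}$ with $g=\EE[\nabla\varphi(X)V]$. Let $(X',V')$ be an independent copy of $(X,V)$. Using $\nabla_1\nabla_2k=-\nabla_1^2k$, the inequality $2|V||V'|\le|V|^2+|V'|^2$ and symmetry,
\[
\|g\|_{\mathcal H_k}^2=\EE\big[V^\top\nabla_1\nabla_2k(X,X')V'\big]\le\EE\big[|V|^2\,\|\nabla_1^2k(X,X')\|_{\mathrm{op}}\big]\lesssim\lambda w^2 .
\]
The last step integrates out $X'\sim\PP_*$ by Lemma \ref{lem:potential}. Since $\|f\|_{\mathcal H_k}=D$, the claim follows.
\end{proof}

We now bound $W_1$ using a mixture of Laplace kernels. This step does not use \eqref{eq:frostman}.

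\begin{lemma}\label{lem:laplace}
For an integer $J\ge1$, let $\tilde k_J(x,y)=\sum_{j=0}^J2^{j(q-2)}e^{-2^j|x-y|}$. For all $\PP,\PP'\in\cG$,
\[
W_1(\PP,\PP')\lesssim J^{3/2}\big(2^{-J}+\|\PP-\PP'\|_{\tilde k_J}\big).
\]
\end{lemma}

\begin{proof}
\emph{Random partitions.} Consider a Poisson process of triples $(z,b,\tau)\in\RR^d\times\RR\times(0,\infty)$ with intensity $\sqrt{\pi/2}\,\mathcal N(0,I_d)(\dd z)\,\dd b\,\dd\tau$. Say that a triple separates $x$ and $y$ if exactly one of $\langle z,x\rangle$ and $\langle z,y\rangle$ is at most $b$. The triples with $\tau\le t$ which separate $x$ and $y$ have total intensity $t|x-y|$. Let $\Pi_t$ be the partition of $\BB$ into classes of points which are separated by no triple with $\tau\le t$. These partitions are nested and almost surely finite. Two points share a cell with probability $e^{-t|x-y|}$, so
\begin{equation}\label{eq:cells}
\EE\sum_{C\in\Pi_t}\big(\PP(C)-\PP'(C)\big)^2=E_t^2,
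\end{equation}
where $E_t$ is the MMD between $\PP$ and $\PP'$ for the kernel $e^{-t|x-y|}$.

\emph{Number of cells.} Let $G,G'$ be $L$-Lipschitz maps whose images support $\PP,\PP'$, and let $S$ be the union of these images. For an integer $t\ge1$, divide $[0,1]^q$ into closed cubes of side $1/t$. Their images under $G$ and $G'$ are $2t^q$ sets $S_i$, of diameter at most $L\sqrt q/t$, which cover $S$.

The Sudakov--Fernique inequality states that, of two centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum. For one of the cubes $I$, and $z'\sim\mathcal N(0,I_q)$, it gives
\[
\EE\max_{u\in I}\langle z,G(u)\rangle\le L\,\EE\max_{u\in I}\langle z',u\rangle=\frac{Lq}{t\sqrt{2\pi}},
\]
and likewise for $G'$. Let $K_i$ count the triples with $\tau\le t$ which split $S_i$, meaning that they separate two of its points. Then $K_i$ is Poisson with mean $2t\sqrt{\pi/2}\,\EE\max_{x\in S_i}\langle z,x\rangle\le Lq$. The number $N_t$ of cells of $\Pi_t$ which meet $S$ is at most $\sum_i2^{K_i}$. Therefore
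\begin{equation}\label{eq:number}
\|N_t\|_{L^2}\le2t^qe^{3Lq/2}.
\end{equation}

\emph{Size of cells.} Let $\Delta_t=\max_{C\in\Pi_t}\operatorname{diam}(C\cap S)$, and fix points $x_i\in S_i$. A triple which separates $x_i$ from $x_{i'}$, and splits neither $S_i$ nor $S_{i'}$, separates the two sets entirely. Such triples with $\tau\le t$ have intensity at least $t|x_i-x_{i'}|-2Lq$. If $t\Delta_t>v+2L\sqrt q$, then some cell meets two sets $S_i,S_{i'}$ with $t|x_i-x_{i'}|>v$. By a union bound, this has probability at most $4t^{2q}e^{2Lq-v}$. Hence
\begin{equation}\label{eq:size}
\|\Delta_t\|_{L^4}\lesssim\log(2t)/t .
\end{equation}

\emph{Transport.} Choose a point of $S$ in each cell of $\Pi_{2^j}$ which meets $S$. For $x\in S$, let $\pi_j(x)$ be the point chosen in its cell. Put $\delta_j=\Delta_{2^j}$, and also $\pi_{-1}=0$ and $\delta_{-1}=1$. Let $f$ be $1$-Lipschitz. On $S$, the function $f\circ\pi_j-f\circ\pi_{j-1}$ is constant on each cell of $\Pi_{2^j}$ and bounded by $\delta_{j-1}$, while $|f-f\circ\pi_J|\le\delta_J$. Kantorovich duality and the Cauchy--Schwarz inequality give
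\[
W_1(\PP,\PP')\le2\delta_J+\sum_{j=0}^J\delta_{j-1}N_{2^j}^{1/2}\Big(\sum_{C\in\Pi_{2^j}}\big(\PP(C)-\PP'(C)\big)^2\Big)^{1/2}.
\]
Take expectations, and apply H\"older's inequality with exponents $(4,4,2)$. By \eqref{eq:cells}--\eqref{eq:size},
\[
W_1(\PP,\PP')\lesssim J\Big(2^{-J}+\sum_{j=0}^J2^{j(q/2-1)}E_{2^j}\Big).
\]
The Cauchy--Schwarz inequality in $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Lemma \ref{lem:bias} with $\PP_*=\PP'$ and $\QQ=\PP$ gives $D^2\lesssim\lambda^{1/2}Dw+\lambda w^2$. This implies the second inequality.

For the first, take $J=\lceil\log_2(1/l)\rceil\lesssim\lambda$. Let $M_s\ge0$ be the squared MMD between $\PP$ and $\PP'$ for the kernel $e^{-s|x-y|^2}$. The identity
\[
e^{-tr}=\frac{t}{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-t^2/(4s)}e^{-sr^2}\,\dd s
\]
shows that $\|\PP-\PP'\|^2_{\tilde k_J}=\int_0^\infty\rho(s)M_s\,\dd s$, where
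\[
\rho(s)=\frac{s^{-3/2}}{2\sqrt\pi}\sum_{j=0}^J2^{j(q-1)}e^{-4^j/(4s)}\lesssim s^{-3/2}\min\{s^{(q-1)/2},l^{1-q}\}.
\]
For $s\le l^{-2}$ we have $\rho(s)\lesssim s^{q/2-2}e^{-sl^2}$. By \eqref{eq:mixture}, this range contributes $\lesssim\|\PP-\PP'\|_k^2$. For $s>l^{-2}$, \eqref{eq:gaussmass} gives $M_s\lesssim l^q$, so this range contributes $\lesssim l\int_{l^{-2}}^\infty s^{-3/2}\dd s=2l^2$. Now apply Lemma \ref{lem:laplace}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix an element $\PP_*$ of the model and let $w=W_2(\PP_*,\QQ)$, which we may assume is finite. Define
\[
f_\theta=\int k(\cdot,y)(\PP_\theta-\PP_*)(\dd y),\qquad D_\theta=\|\PP_\theta-\PP_*\|_k .
\]
For any $T\ge1$, the splitting $k=k^0+k^1$ gives $f_\theta=f_\theta^0+f_\theta^1$, with $\|f_\theta^i\|_{\mathcal H_{k^i}}=\|\PP_\theta-\PP_*\|_{k^i}\le D_\theta$. By Lemma \ref{lem:potential},
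\begin{equation}\label{eq:sup}
\|f^0_\theta\|_\infty\lesssim D_\theta T^{q/2-1},\qquad\|f^1_\theta\|_\infty\lesssim T^{-2},\qquad\|\nabla f^1_\theta\|_\infty\lesssim T^{-1}.
\end{equation}
We drop the subscript when $\theta=\hat\theta$. Expanding the square in $\|\PP_{\hat\theta}-\tilde\QQ^m\|_k^2\le\|\PP_*-\tilde\QQ^m\|_k^2+\gamma^2$ gives $D^2\le\gamma^2+2(\tilde\QQ^m-\PP_*)f$. That is,
\begin{equation}\label{eq:basic}
D^2\le\gamma^2+2\big[(\QQ-\PP_*)f+(\tilde\QQ^m-\QQ^m)f+(\QQ^m-\QQ)f^0+(\QQ^m-\QQ)f^1\big].
\end{equation}
We bound each of the four terms by $D^2/16$ plus a remainder.

\emph{Misspecification.} By Lemma \ref{lem:bias}, $(\QQ-\PP_*)f\le D^2/16+C\lambda w^2$.

\emph{Corruption.} This term vanishes if $\hat\varepsilon=0$. Otherwise, \eqref{eq:sup} with $T=\hat\varepsilon^{-1/q}$ gives
\[
(\tilde\QQ^m-\QQ^m)f\le2\hat\varepsilon\|f\|_\infty\le C\big(D\hat\varepsilon^{1/2+1/q}+\hat\varepsilon^{1+2/q}\big)\le D^2/16+C'\hat\varepsilon^{1+2/q}.
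\]
By Jensen's inequality, $\EE\hat\varepsilon^{1+2/q}\le\varepsilon^{1+2/q}$.

\emph{Large lengthscales.} From now on $T=(H\wedge m)^{1/q}$. We have
\[
(\QQ^m-\QQ)f^0\le D\|\QQ^m-\QQ\|_{k^0}\le D^2/16+4\|\QQ^m-\QQ\|^2_{k^0},
\]
and $\EE\|\QQ^m-\QQ\|_{k^0}^2\le\sup_xk^0(x,x)/m\lesssim T^{q-2}/m$.

\emph{Small lengthscales.} If $H\ge m$, then \eqref{eq:sup} bounds the last term by $CT^{-2}=CT^{q-2}/m$. Suppose that $H<m$. For $g\in\mathcal H_{k^1}$, the reproducing property and Lemma \ref{lem:potential} give
\[
\PP_*g^2\le\|g\|_{\mathcal H_{k^1}}\Big(\iint k^1(x,y)g(x)g(y)\,\PP_*(\dd x)\PP_*(\dd y)\Big)^{1/2}\lesssim\|g\|_{\mathcal H_{k^1}}T^{-1}(\PP_*g^2)^{1/2},
\]
where we used $2g(x)g(y)\le g(x)^2+g(y)^2$. Thus $\PP_*(f_\theta^1)^2\lesssim T^{-2}D_\theta^2$. Coupling $\PP_*$ optimally with $\QQ$, and using the gradient bound in \eqref{eq:sup}, we obtain
\[
\QQ(f_\theta^1)^2\lesssim T^{-2}(D_\theta^2+w^2).
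\]
By Bernstein's inequality and \eqref{eq:sup}, for each fixed $\theta$ and $v>0$, with probability at least $1-e^{-v}$,
\[
(\QQ^m-\QQ)f^1_\theta\le C\sqrt{\frac{(D_\theta^2+w^2)v}{T^2m}}+\frac{Cv}{T^2m}\le\frac{D_\theta^2+w^2}{32}+\frac{C'v}{T^2m}.
\]
Define
\[
Z=\max_{\theta\in\Theta_0}\Big[(\QQ^m-\QQ)f^1_\theta-\frac{D_\theta^2+w^2}{32}\Big]_+ .
\]
A union bound and integration in $v$ give $\EE Z\lesssim H/(T^2m)=T^{q-2}/m$.

Now choose $\theta'\in\Theta_0$ with $W_1(\PP_{\hat\theta},\PP_{\theta'})\le m^{-q}$. We have $\|\varphi(x)-\varphi(y)\|_{\mathcal H_k}^2\le(q-2)l^{-q}|x-y|^2$, and \eqref{eq:mixture} shows that $k^1$ is $Cl^{1-q}$-Lipschitz in each argument. Since $l\ge1/m$, it follows that $|D-D_{\theta'}|\lesssim1/m$ and $\|f^1-f^1_{\theta'}\|_\infty\lesssim1/m$. Therefore
\[
(\QQ^m-\QQ)f^1\le D^2/16+w^2+Z+C/m .
\]

\emph{Conclusion.} Substitute the four bounds into \eqref{eq:basic}, and absorb $D^2/2$ into the left side. This gives
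\[
\EE D^2\lesssim\gamma^2+\lambda w^2+\varepsilon^{1+2/q}+(H\wedge m)^{1-2/q}/m .
\]
By Theorem \ref{thm:comparison}, $W_1(\PP_{\hat\theta},\QQ)\le w+C\lambda^{3/2}(D+l)$. Taking the infimum over $\PP_*$ proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:smooth}}

\begin{proof}
A ball of $C^\beta([0,1]^q;\RR^d)$ has $\delta$-entropy $O(\delta^{-q/\beta})$ in the supremum norm \citep[Theorem 2.7.1]{VW}. Moreover, $W_2(G^{\#}\UU,G'^{\#}\UU)\le\|G-G'\|_\infty$. The net therefore satisfies Assumption \ref{ass:model} with $\Theta_0=\Theta$ and $H=O(\delta^{-q/\beta})$. Since $\delta^{-(q-2)/(2\beta)}m^{-1/2}=\delta$ and $1/m\le\delta$, Theorem \ref{thm:main} gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
Fix a non-zero smooth $\psi$ with compact support in $(0,1)^q$ and $|\partial_1\psi|\le1/2$. Enumerate $\{0,\dots,K-1\}^q$ as $z_1,\dots,z_p$. For $v\in[-1,1]^p$, consider the probability density
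\[
1+\sum_iv_i(\partial_1\psi)(Kx-z_i),\qquad x\in[0,1]^q .
\]
Let $\DD_v\in\cG_0$ be this measure, scaled by $q^{-1/2}$ and placed in a coordinate subspace of $\RR^d$. The function $K^{-1}\sum_i\operatorname{sign}(v_i-v'_i)(\partial_1\psi)(Kx-z_i)$ is $C$-Lipschitz. Testing against it gives
\begin{equation}\label{eq:hamming}
W_1(\DD_v,\DD_{v'})\gtrsim\frac1{Kp}\sum_i|v_i-v_i'| .
\end{equation}
Take $v\in\{0,a\}^p$ with $a=\sqrt{p/m}$. If $v$ and $v'$ differ in one coordinate, the $\chi^2$-divergence between $\DD_v$ and $\DD_{v'}$ is at most $a^2/(2p)=1/(2m)$. By Pinsker's inequality, their $m$-fold products are within total variation $1/2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov} then shows that every estimator of $v$ errs in at least $p/4$ coordinates in expectation, for some $v$. Projecting an arbitrary estimator onto the model and using \eqref{eq:hamming}, we obtain a risk $\gtrsim a/K=p^{1/2-1/q}m^{-1/2}$.

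Before scaling, $\DD_v$ is the pushforward of $\UU$ by the inverse of the map $x\mapsto x+K^{-1}\sum_iv_i\psi(Kx-z_i)e_1$. This map is a bijection of the cube with Jacobian at least $1/2$. For the stated $K$ we have $aK^{\beta-1}\le1$, so the map and its inverse are bounded in $C^\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

\begin{proof}
Use the measures $\DD_v$ of Section \ref{app:lower}, with $K=\lceil\varepsilon^{-1/q}\rceil$ and $p=K^q$. Their definition and \eqref{eq:hamming} do not require $p\le m$. Let $\sigma_i=\DD_{e_i}-\DD_0$, labelled so that $\sigma_1$ has the largest $k$-norm. This norm is positive because $k$ is characteristic. Averaging over random signs gives $\xi\in\{-1,1\}^p$ with $\|\sum_i\xi_i\sigma_i\|_k^2\le p\|\sigma_1\|_k^2$. Put $v=\xi/(2\sqrt p)$, so that $\|\DD_{\pm v}-\DD_0\|_k\le\|\sigma_1\|_k/2$.

Let $\tilde\QQ^m$ be the empirical measure of $m$ IID points from $\DD_0$, and let $\zeta=\tilde\QQ^m-\DD_0$. Up to an additive term which does not depend on $\PP$, the loss of a candidate $\PP$ is
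\[
\ell(\PP)=\|\PP-\DD_0\|_k^2-2\langle\PP-\DD_0,\zeta\rangle_k .
\]
For one of the two choices $\QQ=\DD_0\pm\sigma_1$, the event $\langle\QQ-\DD_0,\zeta\rangle_k\le0$ has probability at least $1/2$. Fix this $\QQ$, and take the model $\{\QQ,\DD_v,\DD_{-v}\}$. On that event $\ell(\QQ)\ge\|\sigma_1\|_k^2$, whereas $\min\{\ell(\DD_v),\ell(\DD_{-v})\}\le\|\sigma_1\|_k^2/4$. The estimator therefore selects $\DD_v$ or $\DD_{-v}$. By \eqref{eq:hamming}, its error is $\gtrsim1/(K\sqrt p)\gtrsim\varepsilon^{1/2+1/q}$.

Finally, $\QQ$ and $\DD_0$ are within total variation $1/(4p)\le\varepsilon/4$. Independent maximal couplings realise $\tilde\QQ^m$ as a corruption of a sample from $\QQ$, with $\EE\hat\varepsilon^2\le\varepsilon^2/16+\varepsilon/(4m)\le\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

\begin{proof}
For each $1\le j\le m$ there is a spherical harmonic $Y_j$ of degree $j$ with $\Sph Y_j^2=1$ and $\|Y_j\|_\infty\le M:=C\sqrt{\log m}$. Indeed, draw $Y$ uniformly from the unit sphere of the eigenspace. By the addition theorem, each $Y(x)$ is sub-Gaussian with an absolute constant. Bernstein's inequality $\|\nabla Y\|_\infty\le j\|Y\|_\infty$ shows that $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ over a $1/(2j)$-net. Such a net has at most $(Cj)^q$ points, so a union bound gives the claim.

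For $0<a\le1/M$, let $\PP_{j,a}=(1+aY_j)\Sph\in\cG_0$. We have
\[
W_1(\PP_{j,a},\Sph)\ge\frac{a}{2jM},\qquad W_2(\PP_{j,a},\Sph)\le\frac{2a}j .
\]
The first bound follows by testing against $Y_j$, which is $2jM$-Lipschitz for the Euclidean distance. The second follows from the inequality $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$, valid on connected Riemannian manifolds \citep{Peyre}, since $Y_j$ has Laplace eigenvalue $j(j+q-1)$.

Put $a=80BMi/\sqrt m$ and $a'=8j/\sqrt m$. Both are at most $1/M$ in the stated range of $i$ and $j$. Consider the model $\{\PP_{i,a},\PP_{j,a'}\}$. Up to a common additive term, the two losses are
\[
\kappa_i(a^2-2a\,\QQ^mY_i)\qquad\text{and}\qquad\kappa_j(a'^2-2a'\,\QQ^mY_j).
\]
By Chebyshev's inequality, with probability at least $1/2$ both $|\QQ^mY_i|$ and $|\QQ^mY_j|$ are at most $2/\sqrt m\le\min\{a,a'\}/4$. If $\kappa_ja'^2>3\kappa_ia^2$, the estimator selects $\PP_{i,a}$ on this event. Its risk is then at least $a/(4iM)=20B/\sqrt m$, whereas the hypothesis bounds it by $17B/\sqrt m$. Hence $\kappa_ja'^2\le3\kappa_ia^2$, which reads $j^2\kappa_j\le300B^2M^2i^2\kappa_i$.
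\end{proof}

\subsection{Proof of Theorem \ref{thm:curse}}

The two generators will produce stacks of nearby sheets, whose heights have the same first $q-1$ moments. We average over tilts of the stack, as in the smoothing estimate for the Radon transform, to find a position at which the kernel barely sees the difference. We then hide this difference behind the sampling noise in another direction.

\begin{proof}
Let $\varphi$ be the feature map of $k$, and let $x_0,x_1\in\BB$ maximise $\|\varphi(x_1)-\varphi(x_0)\|$. Scaling and translating $\varphi$ does not change the estimator. We may thus assume that $\varphi(x_0)=0$, $\|\varphi(x_1)\|=1$ and $\|\varphi\|\le1$ on $\BB$. Constants in this proof depend only on $q$.

\emph{Step 1: the sheets.} For $v\in\RR\times[0,1]^{q-1}$ and $|z|\le q+2$, let
\[
\Phi(v,z)=(2q+3)^{-1}(\cos2\pi v_1,\sin2\pi v_1,v_2,\dots,v_q,z,0,\dots,0)\in\BB .
\]
Fix smooth functions $\chi,\zeta$ with values in $[0,1]$ and compact support in $(0,1)^q$, such that $\chi=1$ on some cube and $\zeta=1$ on the support of $\chi$. For $\iota\in\{0,1\}$ and $1\le j\le q$, let $c_j^\iota=\cos((2j+\iota)\pi/q)$. For $0\le r<q$, the function $\cos^r$ is a trigonometric polynomial of degree less than $q$, so $\sum_j(c_j^\iota)^r$ does not depend on $\iota$. Consequently
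\begin{equation}\label{eq:moments}
\mu(t):=\sum_{j=1}^q\big(e^{\mathrm itc_j^1}-e^{\mathrm itc_j^0}\big)\quad\text{satisfies}\quad|\mu(t)|^2\lesssim\min\{1,|t|^{2q}\}\le|t|^q .
\end{equation}

Let $h\in(0,1]$ and $(\tau,\omega)\in[0,1]\times[0,1]^q$. For $u\in[0,1]^q$, put $\tilde u=(2qu_1,u_2,\dots,u_q)$ and $F_\iota(u)=\Phi(\tilde u,z_\iota(u))$. The height $z_\iota(u)$ is zero if $u_1\le1/2$. If $\tilde u=v+(q+j-1)e_1$ with $v\in[0,1]^q$ and $1\le j\le q$, it is
\[
z_\iota(u)=\zeta(v)(\tau+\langle\omega,v\rangle)+hc_j^\iota\chi(v).
\]
The maps $F_\iota$ have uniformly bounded derivatives of each order. They satisfy $|F_\iota(u)-F_\iota(u')|\gtrsim|u-u'|$ whenever $|u_1-u_1'|\le1/(4q)$, so $F_\iota^{\#}\UU\in\cG_0$. Let $\nu=F_1^{\#}\UU-F_0^{\#}\UU$.

\emph{Step 2: $\nu$ is visible to a Lipschitz function.} For $v\in[0,1]^q$, define
\[
g(\Phi(v,z))=\min\big\{h,\,[z-\zeta(v)(\tau+\langle\omega,v\rangle)-h\cos(\pi/q)]_+\big\}.
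\]
Since $\zeta$ vanishes near the boundary of the cube, $g$ is well defined and $C$-Lipschitz. It extends to a $C$-Lipschitz function $\RR^d\to[0,h]$. It vanishes on the image of $F_1$, because $c_j^1\le\cos(\pi/q)$, $\cos(\pi/q)>0$ and $\tau+\langle\omega,v\rangle\ge0$. It equals $h(1-\cos(\pi/q))$ on the part of sheet $j=q$ of $F_0$ where $\chi=1$. Hence
\begin{equation}\label{eq:visible}
|\nu g|\gtrsim h .
\end{equation}

\emph{Step 3: $\nu$ is nearly invisible to the kernel.} For $v\in[0,1]^q$, let $\phi(v,z)=\varphi(\Phi(v,z))$ if $|z|\le q+2$, and $\phi(v,z)=0$ otherwise. For all $(\tau,\omega)\in\RR^{1+q}$, define
\[
\Psi(\tau,\omega)=\frac1{2q}\sum_{j=1}^q\int_{[0,1]^q}\Big[\phi\big(v,\tau+\langle\omega,v\rangle+hc_j^1\chi(v)\big)-\phi\big(v,\tau+\langle\omega,v\rangle+hc_j^0\chi(v)\big)\Big]\dd v .
\]
The integrand vanishes outside the support of $\chi$. So for $(\tau,\omega)\in[0,1]^{1+q}$ we have $\Psi=\int\varphi\,\dd\nu$. Let hats denote Fourier transforms in $\tau$ or $z$. Then
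\[
\hat\Psi(\xi,\omega)=\frac1{2q}\int_{[0,1]^q}\hat\phi(v,\xi)\,\mu(h\xi\chi(v))\,e^{\mathrm i\xi\langle\omega,v\rangle}\,\dd v .
\]
Apply Plancherel's theorem for Hilbert-valued functions in the variable $\omega$. With \eqref{eq:moments}, this gives, for $\xi\ne0$,
\[
\int_{\RR^q}\|\hat\Psi(\xi,\omega)\|^2\dd\omega\lesssim|\xi|^{-q}\int\|\hat\phi(v,\xi)\|^2|\mu(h\xi\chi(v))|^2\dd v\lesssim h^q\int\|\hat\phi(v,\xi)\|^2\dd v .
\]
Integrating in $\xi$ yields $\iint\|\Psi\|^2\lesssim h^q\iint\|\phi\|^2\lesssim h^q$. For each $h$ we can therefore fix $(\tau,\omega)\in[0,1]^{1+q}$ such that
\begin{equation}\label{eq:invisible}
\|\nu\|_k\le C_1h^{q/2},
\end{equation}
where $C_1\ge1$ depends only on $q$.

\emph{Step 4: a noisy direction.} Let $\eta=1/(10\sqrt m)$. We construct $\PP_\iota=G_\iota^{\#}\UU$ such that
\begin{equation}\label{eq:decomp}
\PP_1-\PP_0=\nu+\eta\sigma,\qquad\sigma(\BB)=0,\qquad|\sigma|\le\PP_0,\qquad s_0:=\|\sigma\|_k\in(0,1],
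\end{equation}
where $\sigma$ does not depend on $m$, $h$, $\tau$ or $\omega$.

For (a), fix a non-zero smooth $\psi$ with compact support in $(0,1/(2q))$ and $|\psi'|\le1$. Let $G_0=F_0$, and let $G_1$ be $F_1$ composed with the inverse of $u\mapsto u+\eta\psi(u_1)e_1$. This inverse pushes $\UU$ forward to the density $1+\eta\psi'(u_1)$. Hence $\PP_0,\PP_1\in\cG_0$, and \eqref{eq:decomp} holds with $\sigma=F_0^{\#}(\psi'(u_1)\dd u)$. This measure is non-zero, since $F_0$ is injective on $\{0<u_1<1/(2q)\}$. As $k$ is characteristic, $s_0>0$.

For (b), fix a smooth $\alpha:\RR\to[0,1]$ which equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let
\[
G_\iota(u)=\big(1-\alpha(u_1-\tfrac14)\big)\big[x_0+\alpha(u_1+\iota\eta/8)(x_1-x_0)\big]+\alpha(u_1-\tfrac14)F_\iota(u).
\]
On $\{u_1\le3/8\}$, passing from $G_0$ to $G_1$ changes the law only by moving mass $\eta/8$ from $x_0$ to $x_1$. On $\{3/8\le u_1\le1/2\}$ the two maps agree. On $\{u_1\ge1/2\}$ they equal $F_0$ and $F_1$. Moreover, $\PP_0$ gives mass at least $1/8$ to each of $x_0$ and $x_1$. Thus \eqref{eq:decomp} holds with $\sigma=(\delta_{x_1}-\delta_{x_0})/8$ and $s_0=1/8$.

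In both cases the generators take values in $\BB$, and their derivatives of each order are bounded as claimed.

\emph{Step 5: the estimator errs.} Choose $h\le1$ so that $C_1h^{q/2}=\eta s_0/2$. By \eqref{eq:visible} and $|\sigma g|\le h$, for large $m$,
\[
W_1(\PP_0,\PP_1)\gtrsim h\gtrsim(s_0^2/m)^{1/q}.
\]
Let $\Delta=\int\varphi\,\dd(\PP_1-\PP_0)$ and $f=\langle\varphi(\cdot),\Delta\rangle$. By \eqref{eq:invisible} and \eqref{eq:decomp},
\[
\|f\|_\infty\le\|\Delta\|\le3\eta s_0/2,\qquad\sigma f\ge\eta s_0^2-s_0\|\nu\|_k\ge\eta s_0^2/2 .
\]
Let $\varsigma$ be the standard deviation of $f$ under $\PP_0$. Since $\sigma(\BB)=0$ and $|\sigma|\le\PP_0$, we have $\varsigma\ge\sigma f\ge\eta s_0^2/2$.

The estimator selects $\PP_1$ whenever $(\QQ^m-\PP_0)f>\|\Delta\|^2/2$, and
\[
\|\Delta\|^2/2\le\tfrac94\eta\varsigma<\varsigma/(4\sqrt m).
\]
Also $\|f-\PP_0f\|_\infty/\varsigma\le6/s_0$. By the Berry--Esseen theorem, the probability of selecting $\PP_1$ is at least
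\[
\Pr\big(\mathcal N(0,1)>1/4\big)-\frac6{s_0\sqrt m}.
\]
The first term exceeds $0.4$, so this is at least $1/3$ for $m\ge m_0$. The constants $c_1$ and $m_0$ depend only on $q$ and $s_0$, which proves both parts.
\end{proof}

\end{document}
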